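\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\I}{\mathbb I}
\newcommand{\tw}{\tilde w}
\newcommand{\tr}{\tilde\rho}

\begin{document}

\title{Exact consensus in transformers with time-varying value matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In differential equation models of attention, tokens that start in a hemisphere collapse to one cluster if the value matrix is the identity. For a value matrix whose principal eigenvector moves with depth, Rodr\'iguez Abella, Silvestre and Tabuada obtained convergence to a ball, assuming one head, symmetry and a causal mask. We prove exact consensus. If the principal eigenvalue exceeds the moduli of the other eigenvalues by $\delta$, and its eigenvector has speed at most $\varepsilon<\delta/2$, then all tokens starting in an explicit spherical cap converge to one trajectory at the exponential rate $\sqrt{\delta^2-4\varepsilon^2}$. The estimate is independent of the queries, the keys, the mask, the dimension and the number of tokens. The threshold, the cap and the rate are sharp. This is a special case of a theorem for any number of heads with time-varying, non-symmetric value matrices, which also contains the hemisphere theorem for the identity. For auto-regressive models we prove a second theorem that allows arbitrarily negative eigenvalues.
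\end{abstract}

\maketitle

\section{Introduction}

A transformer~\cite{Vaswani} updates a sequence of tokens by applying attention layer after layer, and in deep stacks the tokens tend to become indistinguishable~\cite{Dong}. Geshkovski, Letrouit, Polyanskiy and Rigollet~\cite{GLPR} studied this collapse by regarding depth as time and tokens as interacting particles on a sphere. When the value matrix is the identity, they showed that tokens starting in an open hemisphere reach consensus exponentially fast. Explicit rates in the presence of rotary embeddings are given in~\cite{Ye}. Under a causal mask, consensus holds for almost every initial condition~\cite{KPR}.

Rodr\'iguez Abella, Silvestre and Tabuada~\cite{RST} allowed the weights to change with depth. Their hemisphere theorem \cite[Theorem~4.1]{RST} covers several heads and time-varying queries and keys, with identity value matrices. For one causal head they also treated a constant symmetric value matrix \cite[Theorem~5.2]{RST} and a time-varying symmetric one \cite[Theorem~5.3]{RST}. In the last case the conclusion is weaker. The tokens approach a ball around the moving principal eigenvector, and they are not shown to approach each other.

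Later work has clarified the case of fixed eigenvectors. Kuehn and Yoon~\cite{KY} proved alignment from a hemisphere when the value matrix is constant, symmetric, equal to the query-key matrix, and has a dominant positive eigenvalue. Local stability of consensus with several time-invariant heads is studied in~\cite{LA,Altafini}. For causal attention, Nguyen et al.~\cite{Nguyen} obtained two-cluster results with a fixed eigenbasis and a structured query-key matrix. Yi~\cite{Yi} constructed stable clusters away from the principal eigenvector, so some restriction on the initial condition is necessary for general queries and keys. None of these results decides whether the tokens merge when the principal eigenvector keeps moving. That is the question addressed here.

\begin{table}[ht]
\caption{Comparison with the hemisphere results of~\cite{RST}. Here $U$ is the value matrix and $P$ is the query-key matrix. The first row concerns the unit sphere after the reduction in Remark~\ref{rem:W}.}
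\label{table}
\begin{center}
\scriptsize
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\textbf{Result} & \textbf{Mask} & \textbf{Heads} & $P(t)$ & $U(t)$ & \textbf{Conclusion}\\
\hline
\cite[Thm.~4.1]{RST} & none & any & bounded, unif.\ cont. & identity & consensus\\
\cite[Thm.~5.2]{RST} & causal & one & bounded & constant, symmetric & consensus\\
\cite[Thm.~5.3]{RST} & causal & one & bounded & varying, symmetric & ball\\
\hline
Theorem~\ref{thm:main} & any & any & any & varying, Hyp.~\ref{hyp:main} & explicit consensus rate\\
Theorem~\ref{thm:causal} & causal & any & any & varying, Hyp.~\ref{hyp:causal}, small drift & exponential consensus\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection*{Contributions of the paper}

We compare the value matrices with a moving unit vector $v(t)$ through two numbers. The \emph{gap} $\delta(t)$ measures how strongly they favor $v(t)$ over the orthogonal directions. The \emph{drift} $\gamma(t)$ is the speed of $v(t)$ plus an error term, which vanishes when $v(t)$ is a dominant eigenvector of symmetric heads. Our main result, Theorem~\ref{thm:main}, assumes only that $2\gamma\le\sigma\delta$ for some $\sigma\in[0,1)$. It states that tokens starting at an angle less than $\frac\pi2-\frac12\arcsin\sigma$ from $v(0)$ satisfy:
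\[
|y_i(t)-y_j(t)|\le C\exp\Big(-\sqrt{1-\sigma^2}\int_0^t\delta(s)\,ds\Big).
\]
The attention matrices are arbitrary, and the value matrices need not be symmetric or share eigenvectors. The full estimate has a second decay term, due to the averaging performed by attention, which gives consensus even when the gap is zero.

The theorem contains \cite[Theorem~4.1]{RST}, with an explicit rate and without uniform continuity (Corollary~\ref{cor:softmax}). Below the threshold, it replaces the ball of \cite[Theorem~5.3]{RST} by a single trajectory that does not depend on the initial tokens (Corollary~\ref{cor:symmetric}). For a constant symmetric value matrix, it identifies exactly when the hemisphere theorem holds for full attention (Corollary~\ref{cor:iff}). Proposition~\ref{prop:sharp} shows that the threshold, the initial angle and the rate cannot be improved.

Theorem~\ref{thm:causal} treats auto-regressive models with a weaker notion of gap, which ignores negative eigenvalues, at the price of a non-explicit bound on the drift. It extends \cite[Theorem~5.2]{RST} to several heads with a common principal eigenvector. An extension beyond one head was anticipated in~\cite{RST}, and Proposition~\ref{prop:heads} shows that a spectral gap for the sum of the value matrices does not suffice for it. Table~\ref{table} summarizes the comparison.

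Several of our tools are classical. The gnomonic projection is standard for consensus on a hemisphere (see~\cite{Thunberg} and the references there), and the same ratios of coordinates appear in~\cite{KY}. Comparing agents with a virtual system is an idea from contraction analysis~\cite{WS}, and we measure averaging by the Doeblin coefficient~\cite{Seneta}. For a single token the model is an Oja flow, whose tracking properties are studied in~\cite{Ohki}. In that case our threshold comes from a scalar Riccati equation, as in the perturbation theory of invariant subspaces~\cite{Stewart}. The new point is that no attention pattern can worsen the threshold or the rate of a single token. This rests on the inequalities of Section~\ref{sec:ineq}.

\subsection*{Notations and conventions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\I$ for the identity matrix. The closed cap with center $v\in\Sn\subset\R^{n+1}$ and angle $\theta$ is $\mathcal B(v,\theta)=\{y\in\Sn\mid v^\top y\ge\cos\theta\}$. The tokens \emph{reach consensus} if $\max_{i,j}|y_i(t)-y_j(t)|\to0$ as $t\to\infty$. Hypotheses and differential inequalities are understood for almost every $t\ge0$, and the argument $t$ is often omitted. If $f$ is the maximum of finitely many locally Lipschitz functions, then almost everywhere $\dot f$ equals the derivative of any function attaining the maximum. Moreover, $\dot f=0$ almost everywhere on $\{f=0\}$. Thus, when differentiating a norm, we only consider times at which it is positive.

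\section{Dynamics of transformers}

\subsection{Continuous-time attention model}

We consider $\ell$ tokens $y_1,\dots,y_\ell\in\Sn$ and $h$ heads, evolving according to:
\begin{equation}\label{eq:model}
\dot y_i=(\I-y_iy_i^\top)\sum_{\eta=1}^h\sum_{j=1}^\ell\alpha_{ij}^\eta\,U_\eta(t)y_j,\qquad 1\le i\le\ell.
\end{equation}
The value matrices $U_\eta(t)$ are measurable and locally bounded. The attention coefficients may depend on time and on the tokens in any way, provided that along the solution they are measurable and satisfy:
\[
\alpha_{ij}^\eta\ge0,\qquad\sum_{j=1}^\ell\alpha_{ij}^\eta=1.
\]
This allows any mask and any positional encoding of the scores. The main example is \emph{softmax attention}:
\begin{equation}\label{eq:softmax}
\alpha_{ij}^\eta=\frac{\exp(y_i^\top P_\eta(t)y_j)}{\sum_{l\in J_i}\exp(y_i^\top P_\eta(t)y_l)}\quad(j\in J_i),\qquad\alpha_{ij}^\eta=0\quad(j\notin J_i).
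\end{equation}
It is \emph{full} if $J_i=\{1,\dots,\ell\}$, and \emph{auto-regressive} (or causal) if $J_i=\{1,\dots,i\}$. The overlap of the rows of an attention matrix is measured by:
\[
m_j^\eta=\min_{1\le i\le\ell}\alpha_{ij}^\eta,\qquad m_\eta=\sum_{j=1}^\ell m_j^\eta\in[0,1].
\]

\begin{remark}[Evolution on an ellipsoid]\label{rem:W}
In~\cite{RST} the tokens lie on an ellipsoid $y^\top Wy=1$ and the rows of the attention matrices sum to $1/\sqrt{n+1}$. The substitution $y\mapsto W^{1/2}y$ turns that model into \eqref{eq:model}, with value matrices $W^{1/2}U_\eta W^{-1/2}/\sqrt{n+1}$ and query-key matrices $W^{-1/2}P_\eta W^{-1/2}$. It maps hemispheres to hemispheres. All comparisons with~\cite{RST} use this normalization.
\end{remark}

\subsection{Coordinates on a moving hemisphere}

Fix a locally Lipschitz curve $v:[0,\infty)\to\Sn$, the \emph{reference direction}. Let $y^*$ be the trajectory of a single token started at $v(0)$, that is:
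\begin{equation}\label{eq:ystar}
y^*=\frac{\xi}{|\xi|},\qquad\dot\xi=\sum_{\eta=1}^hU_\eta(t)\xi,\qquad\xi(0)=v(0).
\end{equation}
Let $E(t)$ be the $(n+1)\times n$ matrix solving $\dot E=-v\dot v^\top E$, where the columns of $E(0)$ form an orthonormal basis of $v(0)^\perp$. Differentiation shows that $v^\top E=0$ and $E^\top E=\I$ for all $t$. In the frame $(v,E)$ the value matrices have the blocks:
\[
\lambda_\eta=v^\top U_\eta v,\qquad p_\eta=E^\top U_\eta^\top v,\qquad q_\eta=E^\top U_\eta v,\qquad B_\eta=E^\top U_\eta E.
\]
We also put $e=E^\top\dot v$, so that $|e|=|\dot v|$. The gnomonic coordinate of a point $y\in\Sn$ with $v^\top y>0$ is $w=E^\top y/(v^\top y)\in\R^n$. Equivalently:
\[
y=\frac{v+Ew}{\rho(w)},\qquad\rho(w)=\sqrt{1+|w|^2}.
\]
The angle between $y$ and $v$ is $\arctan|w|$. The map $w\mapsto y$ is $1$-Lipschitz, because $y$ is the nearest point to $v+Ew$ in the closed unit ball.

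\begin{lemma}\label{lem:chart}
As long as $v^\top y_i>0$ for all $i$, the coordinates of the tokens satisfy:
\begin{equation}\label{eq:chart}
\dot w_i=\sum_{\eta=1}^h\sum_{j=1}^\ell\alpha_{ij}^\eta G_\eta(w_i,w_j)+H(w_i),
\end{equation}
where:
\[
G_\eta(w,\tw)=\frac{\rho(w)}{\rho(\tw)}\big(B_\eta\tw+q_\eta-(\lambda_\eta+p_\eta^\top\tw)w\big),\qquad H(w)=-e-(e^\top w)w.
\]
\end{lemma}

\begin{proof}
Let $f_i$ be the double sum in \eqref{eq:model}. The expression defining $w_i$ is invariant under scaling of $y_i$, so the multiple of $y_i$ by which $\dot y_i$ differs from $f_i$ does not contribute to $\dot w_i$. The quotient rule gives:
\[
\dot w_i=\rho(w_i)\big(E^\top f_i-(v^\top f_i)w_i\big)+\dot E^\top(v+Ew_i)-\dot v^\top(v+Ew_i)\,w_i.
\]
The last two terms equal $H(w_i)$. Substituting $y_j=(v+Ew_j)/\rho(w_j)$ in $f_i$ gives the rest.
\end{proof}

\section{Arbitrary self-attention matrix}

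For each head, let $\mu_\eta=\|B_\eta\|$, $\delta_\eta=\lambda_\eta-\mu_\eta$ and $\delta_\eta^-=\max\{0,-\delta_\eta\}$. The gap and the drift are the following functions of time:
\begin{equation}\label{eq:gapdrift}
\delta=\sum_{\eta=1}^h\delta_\eta,\qquad\gamma=|\dot v|+3\sum_{\eta=1}^h\big(|p_\eta|+|q_\eta|+\delta_\eta^-\big).
\end{equation}
They do not depend on the choice of $E(0)$. If each $U_\eta$ is symmetric and $U_\eta v=\|U_\eta\|v$, then $\gamma=|\dot v|$. In general $v$ need not be an eigenvector. For instance, small and fast fluctuations of the weights can be handled with a constant $v$.

\begin{hypothesis}\label{hyp:main}
There is $\sigma\in[0,1)$ such that $\delta(t)\ge0$ and $2\gamma(t)\le\sigma\delta(t)$.
\end{hypothesis}

Throughout this section we set:
\[
\theta_-=\tfrac12\arcsin\sigma,\qquad\theta_+=\tfrac\pi2-\theta_-,\qquad\kappa=\cos2\theta_-=\sqrt{1-\sigma^2}.
\]
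We fix $\theta_0\in[\theta_-,\theta_+)$ and write $r_0=\tan\theta_0$ and $r_-=\tan\theta_-<1$.

\subsection{Confinement to a moving cap}

Let $r$ solve the Riccati equation:
\begin{equation}\label{eq:riccati}
\dot r=\delta\Big(\frac\sigma2(1+r^2)-r\Big)=-\delta\,(r-r_-)\Big(1-\frac\sigma2(r+r_-)\Big),\qquad r(0)=r_0.
\end{equation}
The number $\nu=1-\sigma(r_0+r_-)/2$ is positive, since $\sigma(\tan\theta_++\tan\theta_-)=2$ when $\sigma>0$. Hence $r$ is non-increasing with values in $[r_-,r_0]$, and $\dot r\le-\nu\delta(r-r_-)$. It follows that:
\begin{equation}\label{eq:integrable}
r(t)-r_-\le r_0\exp\Big(-\nu\int_0^t\delta\,ds\Big),\qquad\int_0^\infty\delta\,(r-r_-)\,ds\le\frac{r_0}\nu.
\end{equation}

We will compare the tokens with a virtual token $z(t)\in\R^n$. Given $c\in[0,1]$, it is defined by:
\begin{equation}\label{eq:virtual}
\dot z=\sum_{\eta=1}^hG_\eta(z,z)+H(z)+c\sum_{\eta=1}^h\sum_{j=1}^\ell m_j^\eta B_\eta(w_j-z),\qquad z(0)=0.
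\end{equation}
For $c=0$, Lemma~\ref{lem:chart} shows that $z$ is the coordinate of $y^*$. For $c>0$, the virtual token also follows a fraction of the attention that all tokens have in common.

\begin{lemma}\label{lem:confine}
Suppose that Hypothesis~\ref{hyp:main} holds and $y_i(0)\in\mathcal B(v(0),\theta_0)$ for all $i$. Then $w_1,\dots,w_\ell$ and $z$ are defined for all $t\ge0$, and their norms are at most $r(t)$.
\end{lemma}

\begin{proof}
On the maximal interval where they are defined, let $R=\max\{|w_1|,\dots,|w_\ell|,|z|\}$. Suppose that $R=|w_i|>0$, and put $u=w_i/R$. The ratio $k=\rho(w_i)/\rho(w_j)$ satisfies $1\le k\le\sqrt{1+R^2}$ and $k|w_j|\le\sqrt{1+R^2}$. Therefore:
\begin{align*}
u^\top G_\eta(w_i,w_j)&\le-k\delta_\eta R+k|q_\eta|+k|w_j||p_\eta|R\\
&\le-\delta_\eta R+\big(\delta_\eta^-+|q_\eta|+|p_\eta|\big)(1+R^2).
\end{align*}
Since $u^\top H(w_i)\le|\dot v|(1+R^2)$, we obtain $\dot R\le-\delta R+\gamma(1+R^2)$.

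The same bound holds if $R=|z|$. Indeed, in \eqref{eq:virtual} the matrix $B_\eta$ acts on $z+c\sum_jm_j^\eta(w_j-z)$, which is a convex combination of vectors of norm at most $R$.

Since $\gamma\le\sigma\delta/2$, comparison with \eqref{eq:riccati} gives $R\le r$. Thus $z$ stays bounded and $v^\top y_i=1/\rho(w_i)\ge\cos\theta_0$, so the maximal interval is $[0,\infty)$.
\end{proof}

\subsection{Two geometric inequalities}\label{sec:ineq}

When $\sigma>0$, Lemma~\ref{lem:confine} only gives convergence to a cap. To obtain consensus we must control the factor $\rho(w)/\rho(\tw)$ in $G_\eta$, which makes the speed of a token depend on where it attends.

In this subsection $r>0$ is a fixed number. We call $w,\tw,z\in\R^n$ an \emph{admissible triple of radius $r$} if:
\[
|w|,|\tw|,|z|\le r,\qquad D:=|w-z|>0,\qquad|\tw-z|\le D.
\]
In the application, $w$ is a token farthest from $z$ and $\tw$ is a token to which it attends. We write:
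\[
u=\frac{w-z}D,\quad x=u^\top w,\quad x_0=u^\top z=x-D,\quad\rho=\rho(w),\quad\tr=\rho(\tw),\quad k=\frac\rho\tr.
\]
The vectors $w$ and $z$ have the same component orthogonal to $u$. We denote its norm by $b$, so that $|w|^2=x^2+b^2$ and $|z|^2=x_0^2+b^2$.

The first inequality concerns a head with zero gap. It says that such a head never increases $D$, and that it decreases $D$ if the virtual token takes part in the attention.

\begin{lemma}\label{lem:neutral}
Let $\|B\|\le\mu$ and $0\le c\le1/(2(1+r^2))$. Every admissible triple of radius $r$ satisfies:
\begin{equation}\label{eq:neutral}
u^\top\big[k(B\tw-\mu w)-(Bz-\mu z)-cB(\tw-z)\big]\le-\frac{c\mu D}{2(1+r)}.
\end{equation}
\end{lemma}

\begin{proof}
Define:
\[
s=1-\frac1k=\frac{\rho-\tr}\rho,\qquad X=\tw-\frac zk=(\tw-z)+sz,\qquad A=u^\top\Big(w-\frac zk\Big)=D+sx_0.
\]
Using $\rho^2-\tr^2=D^2-|\tw-z|^2+2z^\top(w-\tw)$, we compute:
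\begin{align*}
A^2-|X|^2&=D^2-|\tw-z|^2+2sz^\top(w-\tw)-s^2b^2\\
&=(1-s)\big(D^2-|\tw-z|^2\big)+s(\rho^2-\tr^2)-s^2b^2.
\end{align*}
The first term is non-negative, $s(\rho^2-\tr^2)=s^2(\rho^2+\rho\tr)$, and $b\le\rho$. Hence:
\begin{equation}\label{eq:AX}
A^2-|X|^2\ge s^2\rho\tr.
\end{equation}
For fixed $w$ and $z$, this holds for every $\tw$ in the ball $|\tw-z|\le D$. The function $A$ does not vanish on that ball: for $s\ne0$ this follows from \eqref{eq:AX}, and for $s=0$ we have $A=D$. The ball is connected and $A=D$ at $\tw=w$, so $A>0$. Now \eqref{eq:AX} gives $A\ge|X|$ and $A\ge|s|$, and therefore:
\[
A-|X|\ge\frac{s^2\rho\tr}{2A},\qquad D=A-sx_0\le(1+r)A.
\]
The bound on $c$ implies $(k-c)\rho\tr=\rho^2-c\rho\tr\ge\frac12\ge cr^2$. In particular, $k>c$. The left-hand side of \eqref{eq:neutral} equals $u^\top B\big((k-c)X+csz\big)-\mu kA$, so it is at most:
\[
\mu\big(-cA-(k-c)(A-|X|)+c|s|r\big)\le c\mu\Big(-A-\frac{s^2r^2}{2A}+|s|r\Big)\le-\frac{c\mu A}2.
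\]
Since $A\ge D/(1+r)$, the result follows.
\end{proof}

The second inequality concerns the gap. Attention can reduce the contraction produced by a unit gap by the amount $(1-k)x$. On the other hand, the motion of $v$ separates $w$ from $z$ at the rate:
\begin{equation}\label{eq:H}
u^\top\big(H(w)-H(z)\big)=-D\,e^\top(w+x_0u)\le|\dot v|DT,\qquad T:=|w+x_0u|\le2r.
\end{equation}
Part (2) below shows that the first loss is small whenever the second is close to its maximum. This is why we reach the sharp constants.

\begin{lemma}\label{lem:gap}
Every admissible triple of radius $r$ has the following properties.
\begin{enumerate}
\item We have $|k-1|\le2rD$, $|k-1||x|\le2rD$ and $|kx\tw-x_0z|\le2rD\big(1+\frac{r^2}{1+r^2}\big)$.
\item If $r\le1$, then:
\begin{equation}\label{eq:gap}
(1-k)x\le\frac{rD}{1+r^2}\big(2r-\max\{T,r\}\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
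Let $g=r/\sqrt{1+r^2}\le\min\{1,r\}$. On the ball of radius $r$ the function $\rho(\cdot)$ is $g$-Lipschitz, and $|\tw|\le g\tr$. Since $|w-\tw|\le2D$, we get $|k-1|\le2gD/\tr$. This gives the first two bounds in (1), and also:
\[
|kx\tw-x_0z|\le|k-1||x||\tw|+|x-x_0||\tw|+|x_0||\tw-z|\le2g^2rD+2rD.
\]

For (2), note that $T^2=(x+x_0)^2+b^2$ and consider the increasing function:
\[
\Phi(a)=\frac{a^2-T^2/4}{1+a^2},\qquad a\ge0.
\]
Since $r^2-T^2/4\le\min\{r(2r-T),r^2\}$, the right-hand side of \eqref{eq:gap} is at least $D\Phi(r)$, which is non-negative. We may thus assume that $(1-k)x>0$. There are three cases.

\emph{Case 1: $x_0\le0<x$ and $k<1$.} Here $x\le D$ and $|x+x_0|\le\max\{x,|x_0|\}$, so $T\le r$. Moreover, $k\ge1/(1+r^2)$. Hence $(1-k)x\le r^2D/(1+r^2)$, which is \eqref{eq:gap}.

\emph{Case 2: $0<x_0<x$ and $k<1$.} Let $N=|\tw|^2-|w|^2>0$. From $|\tw|\le|z|+D$ and $|w|^2=|z|^2+2Dx_0+D^2$ we get $N\le2D(|z|-x_0)$. Thus $x_0N\le D(|z|+x_0)(|z|-x_0)=Db^2$, and $xN\le D(N+b^2)$. Since $\tr\le\sqrt2\le3\rho$, we obtain:
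\[
(1-k)x=\frac{xN}{\tr(\rho+\tr)}\le\frac{3D(N+b^2)}{4\tr^2}\le D\,\Phi(|\tw|)\le D\,\Phi(r).
\]
The second inequality uses $T^2/4\le x^2+b^2/4=|w|^2-3b^2/4$.

\emph{Case 3: $x_0<x<0$ and $k>1$.} Let $\tau=x/x_0\in(0,1)$ and $N=|w|^2-|\tw|^2>0$. Since $D=(1-\tau)|x_0|\le(1-\tau)|z|$, we have $|\tw|\ge|z|-D\ge\tau|z|$. This has two consequences. First, $N\le|w|^2-(|z|-D)^2=2D(|z|-|x_0|)$, so $|x|N=\tau|x_0|N\le\tau Db^2$. Second, $\tr^2\ge1+\tau^2|z|^2\ge\tau(1+|z|^2)$, because $(1-\tau)(1-\tau|z|^2)\ge0$. Therefore:
\[
(1-k)x=\frac{|x|N}{\tr(\rho+\tr)}\le\frac{\tau Db^2}{2\tr^2}\le\frac{Db^2}{2(1+|z|^2)}\le D\,\Phi(|z|)\le D\,\Phi(r),
\]
where we used $T^2/4\le x_0^2+b^2/4=|z|^2-3b^2/4$.
\end{proof}

\subsection{Stability analysis}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Hypothesis~\ref{hyp:main} holds, and let $\theta_0\in[\theta_-,\theta_+)$. There is a constant $C$, depending only on $\sigma$ and $\theta_0$, such that every solution of \eqref{eq:model} starting in $\mathcal B(v(0),\theta_0)^\ell$ has the following properties for all $1\le i,j\le\ell$ and $t\ge0$.
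\begin{enumerate}
\item The angle between $y_i(t)$ and $v(t)$ is at most $\arctan r(t)\le\theta_0$. This bound tends to $\theta_-$ if $\int_0^\infty\delta\,ds=\infty$.
\item With $y^*$ as in \eqref{eq:ystar}:
\[
|y_i(t)-y^*(t)|\le C\exp\Big(-\sqrt{1-\sigma^2}\int_0^t\delta\,ds\Big).
\]
\item The distances between tokens satisfy:
\[
|y_i(t)-y_j(t)|\le C\exp\Big(-\sqrt{1-\sigma^2}\int_0^t\delta\,ds-\frac{\cos^3\theta_0}6\int_0^t\sum_{\eta=1}^h\mu_\eta m_\eta\,ds\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Lemma~\ref{lem:confine} and \eqref{eq:integrable}. For the other parts, let $z$ solve \eqref{eq:virtual} with $0\le c\le1/(2(1+r_0^2))$, and define $D=\max_i|w_i-z|$. Consider a time at which $D>0$ and an index $i$ attaining the maximum. By Lemma~\ref{lem:confine}, each triple $w_i,w_j,z$ is admissible of radius $r=r(t)$, and hence also of radius $r_0$. The quantities $u,x,x_0,T$ do not depend on $j$, and we write $k_j=\rho(w_i)/\rho(w_j)$.

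\emph{Step 1: splitting the derivative.} We have $\dot D=u^\top(\dot w_i-\dot z)$. Since $\lambda_\eta=\mu_\eta+\delta_\eta$:
\begin{align*}
u^\top\big(G_\eta(w_i,w_j)-G_\eta(z,z)\big)={}&u^\top\big[k_j(B_\eta w_j-\mu_\eta w_i)-(B_\eta z-\mu_\eta z)\big]\\
&-\delta_\eta D+\delta_\eta(1-k_j)x\\
&+(k_j-1)u^\top q_\eta-p_\eta^\top(k_jxw_j-x_0z).
\end{align*}
We multiply by $\alpha_{ij}^\eta$ and sum over $\eta$ and $j$. The first line, combined with the last term of \eqref{eq:virtual}, is bounded by Lemma~\ref{lem:neutral}, applied with radius $r_0$ and with $cm_j^\eta/\alpha_{ij}^\eta\le c$ in place of $c$. Indices with $\alpha_{ij}^\eta=0$ have $m_j^\eta=0$ and do not contribute. Together with \eqref{eq:H}, this gives:
\begin{equation}\label{eq:split}
\dot D\le-\chi D-\delta D+\mathcal R,\qquad\chi=\frac c{2(1+r_0)}\sum_\eta\mu_\eta m_\eta,
\end{equation}
where, with $S_\eta=\sum_j\alpha_{ij}^\eta(1-k_j)x$:
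\[
\mathcal R=\sum_\eta\delta_\eta S_\eta+\sum_{\eta,j}\alpha_{ij}^\eta\big(|q_\eta||k_j-1|+|p_\eta||k_jxw_j-x_0z|\big)+|\dot v|DT.
\]

\emph{Step 2: times with $r\le1$.} Put:
\[
\Lambda=\frac r{1+r^2},\qquad\widehat T=\max\{T,r\},\qquad S=\Lambda D(2r-\widehat T)\in[0,rD/2].
\]
Lemma~\ref{lem:gap} gives $-2rD\le S_\eta\le S$. Hence $\delta_\eta S_\eta\le\delta_\eta S+3rD\delta_\eta^-$, whatever the sign of $\delta_\eta$. By part (1) of the same lemma, the coefficients of $|p_\eta|$ and $|q_\eta|$ are at most $3rD$. Therefore $\mathcal R\le\delta S+\gamma D\widehat T$.

Since $r_-\le r\le1$, we have $\Lambda\ge r_-/(1+r_-^2)=\sigma/2$, and so $\gamma\le\Lambda\delta$. The terms containing $\widehat T$ then cancel, which leaves $\mathcal R\le2r\Lambda\delta D$. The function $1-2r\Lambda=\cos(2\arctan r)$ is $2$-Lipschitz in $r$ and equals $\kappa$ at $r_-$. Thus:
\[
-\delta D+\mathcal R\le-(1-2r\Lambda)\delta D\le\big(-\kappa+2(r-r_-)\big)\delta D.
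\]

\emph{Step 3: times with $r>1$.} We use only part (1) of Lemma~\ref{lem:gap}, together with $T\le2r$ and $\sum_\eta|\delta_\eta|=\delta+2\sum_\eta\delta_\eta^-$. They give:
\[
\mathcal R\le2rD\Big(\delta+|\dot v|+2\sum_\eta\big(\delta_\eta^-+|p_\eta|+|q_\eta|\big)\Big)\le2rD(\delta+\gamma)\le3r_0\delta D.
\]

\emph{Step 4: integration.} Let $K=\max\{2,3r_0/(1-r_-)\}$. In Step 3 we have $r-r_-\ge1-r_-$, and $\kappa\le1$. Hence, in both cases, \eqref{eq:split} yields:
\[
\dot D\le\big(-\chi-\kappa\delta+K\delta(r-r_-)\big)D.
\]
By Gr\"onwall's inequality, \eqref{eq:integrable} and $D(0)\le r_0$:
\[
D(t)\le r_0\exp\Big(\frac{Kr_0}\nu\Big)\exp\Big(-\int_0^t(\kappa\delta+\chi)\,ds\Big).
\]
Set $C=2r_0\exp(Kr_0/\nu)$. For $c=0$ we have $|y_i-y^*|\le D$, which proves (2). For $c=1/(2(1+r_0^2))$ we use $|y_i-y_j|\le2D$ and:
\[
\frac c{2(1+r_0)}=\frac{\cos^3\theta_0}{4(\cos\theta_0+\sin\theta_0)}\ge\frac{\cos^3\theta_0}6,
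\]
which proves (3).
\end{proof}

The first consequence requires no positive gap.

\begin{corollary}\label{cor:softmax}
Consider full or auto-regressive softmax attention with $\|P_\eta(t)\|\le\beta$ for all $\eta$ and $t$. If Hypothesis~\ref{hyp:main} holds and $\inf_t\sum_\eta\lambda_\eta(t)>0$, then tokens starting at an angle less than $\theta_+$ from $v(0)$ reach consensus exponentially fast.
\end{corollary}

\begin{proof}
The initial tokens lie in $\mathcal B(v(0),\theta_0)$ for some $\theta_0\in[\theta_-,\theta_+)$. By \eqref{eq:softmax}, $\alpha_{ij}^\eta\ge\exp(-2\beta)/\ell$ for $j\in J_i$. Hence $m_\eta\ge m$, with $m=\exp(-2\beta)$ in the full case and $m=\exp(-2\beta)/\ell$ in the auto-regressive case. Since $\delta+\sum_\eta\mu_\eta=\sum_\eta\lambda_\eta$, the rate in Theorem~\ref{thm:main}(3) is at least $\min\{\kappa,\frac m6\cos^3\theta_0\}\sum_\eta\lambda_\eta$.
\end{proof}

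If the $U_\eta$ are positive multiples of the identity and $v$ is any constant vector, then $\delta=\gamma=0$ and we may take $\sigma=0$ and $\theta_+=\pi/2$. This recovers \cite[Theorem~4.1]{RST}. The next consequence concerns the moving eigenvector of \cite[Theorem~5.3]{RST}.

\begin{corollary}\label{cor:symmetric}
Let $h=1$ and let $U(t)$ be symmetric. Suppose that its largest eigenvalue exceeds the moduli of the other $n$ eigenvalues by at least $d>0$, and that a corresponding unit eigenvector $v(t)$ is $\varepsilon$-Lipschitz with $2\varepsilon<d$. If $\theta_0<\frac\pi2-\frac12\arcsin(2\varepsilon/d)$, then every solution starting in $\mathcal B(v(0),\theta_0)^\ell$ satisfies:
\[
\max_i|y_i(t)-y^*(t)|\le C\exp\big(-t\sqrt{d^2-4\varepsilon^2}\big),
\]
where $C$ depends only on $\varepsilon/d$ and $\theta_0$.
\end{corollary}

\begin{proof}
We have $\delta\ge d$ and $\gamma\le\varepsilon$. Apply Theorem~\ref{thm:main}(2) with $\sigma=2\varepsilon/d$, enlarging $\theta_0$ to $\theta_-$ if necessary.
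\end{proof}

For positive semidefinite $U(t)$, the gap in this corollary is the usual spectral gap used in~\cite{RST}. For full attention, the comparison with the moduli of the negative eigenvalues cannot be omitted.

\begin{corollary}\label{cor:iff}
Consider one head of full softmax attention with a constant symmetric value matrix $U$. Let $\lambda_{\max}>0$ and $\lambda_{\min}$ be its extreme eigenvalues, and let $v$ be a unit eigenvector for $\lambda_{\max}$, which need not be simple. The tokens reach consensus for every $\ell$, every bounded $P(t)$ and every initial condition in the hemisphere $\{v^\top y>0\}$ if and only if $\lambda_{\min}\ge-\lambda_{\max}$.
\end{corollary}

\begin{proof}
If $\lambda_{\min}\ge-\lambda_{\max}$, then $\delta\ge0$ and $\gamma=0$, so Corollary~\ref{cor:softmax} applies with $\sigma=0$. Otherwise, let $\mu=-\lambda_{\min}>\lambda_{\max}$, let $v'$ be a unit eigenvector for $\lambda_{\min}$, and take $\ell=2$ and $P=-\beta\I$. The set of configurations $y_{1,2}=v\cos\varphi\pm v'\sin\varphi$ is invariant by symmetry, and on it:
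\[
\dot\varphi=\sin\varphi\cos\varphi\,(\mu-\lambda_{\max}-2\mu\alpha_{11}).
\]
At $\varphi=\pi/4$ we have $\alpha_{11}=1/(1+\exp\beta)$, so $\dot\varphi>0$ for large $\beta$. The solution starting there remains in $[\pi/4,\pi/2)$ and does not reach consensus.
\end{proof}

\begin{remark}[Closest results available in the literature]
Convergence in Corollary~\ref{cor:iff} is proved in \cite[Theorem~6.1]{KY} when $\lambda_{\max}$ is simple and strictly dominant in modulus and $P$ is a positive multiple of $U$. For a moving eigenvector, the closest result is \cite[Theorem~5.3]{RST}, whose conclusion is of the type of Theorem~\ref{thm:main}(1). We know of no earlier counterpart of parts (2) and (3) in that setting.
\end{remark}

\begin{remark}[Feed-forward layers]
Add a term $F(t,y_i)$ to the double sum in \eqref{eq:model}, where $F$ is measurable in $t$ and $F(t,\cdot)$ is positively homogeneous of degree one and $L(t)$-Lipschitz, with $L$ locally bounded. Every Lipschitz map on the sphere has such a homogeneous extension. Then Theorem~\ref{thm:main} holds with $\delta'=\delta-6L$ and $\gamma'=\gamma+L$ in place of $\delta$ and $\gamma$, in both hypothesis and conclusion, and with $F(t,\xi)$ added to the equation for $\xi$ in \eqref{eq:ystar}.

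Indeed, both \eqref{eq:chart} and \eqref{eq:virtual} acquire the term $J(w)=(E^\top-wv^\top)F(t,v+Ew)$. Its radial component is at most $L(1+|w|^2)$, so Lemma~\ref{lem:confine} persists. Moreover, $u^\top(J(w)-J(z))\le2L\sqrt{1+r^2}\,D$. In Step 2, $S\le D/2$ gives $\delta(S-D)+3LD\le\delta'(S-D)$, and the rest is unchanged. In Step 3, the new remainder is at most $2rD(\delta'+\gamma)+15rLD\le10r_0\delta'D$, which only changes $K$.
\end{remark}

\section{Auto-regressive self-attention matrix}

The counterexample in Corollary~\ref{cor:iff} needs two tokens that attend to each other. A causal mask rules this out, and we can then use a one-sided gap. Define:
\[
\delta_\eta^{\rm c}=\lambda_\eta-\max\Big\{0,\max_{|u|=1}u^\top B_\eta u\Big\},\qquad\gamma^{\rm c}=|\dot v|+\sum_{\eta=1}^h\big(|p_\eta|+|q_\eta|\big).
\]

\begin{hypothesis}\label{hyp:causal}
We have $\alpha_{ij}^\eta=0$ for $j>i$, and there are $d,M>0$ such that:
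\begin{enumerate}
\item $\delta_\eta^{\rm c}(t)\ge0$ for each head and $\sum_\eta\delta_\eta^{\rm c}(t)\ge d$, and
\item $\sum_\eta\|U_\eta(t)\|\le M$.
\end{enumerate}
\end{hypothesis}

As in~\cite{RST}, we use the cascade structure to bring the tokens near $v(t)$. We then show that they contract toward $y^*$ in a weighted norm.

\begin{theorem}\label{thm:causal}
Suppose that Hypothesis~\ref{hyp:causal} holds, and let $0<\theta_0<\pi/2$. There are $\varepsilon_0,C>0$, depending only on $\theta_0$, $d$, $M$ and $\ell$, with the following property. If $\gamma^{\rm c}(t)\le\varepsilon_0$, then every solution of \eqref{eq:model} starting in $\mathcal B(v(0),\theta_0)^\ell$ satisfies:
\[
\max_i|y_i(t)-y^*(t)|\le C\exp(-dt/2),\qquad t\ge0.
\]
If $\gamma^{\rm c}\equiv0$, then $(v,\dots,v)$ is asymptotically stable and attracts every configuration in the open hemisphere centered at $v$.
\end{theorem}

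\begin{proof}
Note that $\lambda_\eta\ge\delta_\eta^{\rm c}\ge0$ and $d\le M$. Define:
\[
\omega_i=\Big(\frac d{16M\ell}\Big)^{\ell-i}\le1,\qquad a=\frac{d\,\omega_1}{48M}<1,
\]
so that $M\sum_{j<i}\omega_j\le d\omega_i/16$.

\emph{Step 1: confinement.} Let $r_i=|w_i|$. For $j<i$, the ratio $k=\rho(w_i)/\rho(w_j)$ satisfies $1-r_j\le k\le1+r_i$. Hence the component of $k(B_\eta w_j-\lambda_\eta w_i)$ along $w_i/r_i$ is at most $-\delta_\eta^{\rm c}r_i+2\|U_\eta\|(1+r_i)r_j$. For $j=i$ it is at most $-\delta_\eta^{\rm c}r_i$. Since $k\le\rho(w_i)$ and $kr_j\le\rho(w_i)$, the other terms in \eqref{eq:chart} contribute at most $\gamma^{\rm c}(1+r_i^2)$. Thus:
\begin{equation}\label{eq:cascade}
\dot r_i\le-d\,r_i+2M(1+r_i)\sum_{j<i}r_j+\varepsilon_0(1+r_i^2).
\end{equation}
Let $(s_1,\dots,s_\ell)$ solve the corresponding system of equalities, with $s_i(0)=\tan\theta_0$. The right-hand side is increasing in $r_j$ for $j<i$, so scalar comparison and induction on $i$ give $r_i\le s_i$.

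For $\varepsilon_0=0$, each $s_i$ exists for all time and tends to zero. This also follows by induction, since $s_i$ solves a linear equation with coefficient $-d+o(1)$ and forcing $o(1)$. Choose $t_1$ such that $s_i(t_1)<a\omega_i$ for all $i$. By continuous dependence, the solution exists on $[0,t_1]$ and satisfies the same inequalities for small $\varepsilon_0>0$. Fix such an $\varepsilon_0\le da\omega_1/4$. The box $\prod_i[0,a\omega_i]$ is forward invariant, because on the face $s_i=a\omega_i$:
\[
\dot s_i\le-\tfrac34da\omega_i+2\varepsilon_0<0.
\]
Therefore the tokens never leave the moving hemisphere, and $|w_i|\le a$ for $t\ge t_1$. The coordinate $z$ of $y^*$ solves the same equation as $w_1$, so it obeys the same bound.

\emph{Step 2: contraction.} For $t\ge t_1$, let $D_i=|w_i-z|$ and $D=\max_iD_i$. Then $|\rho(w_i)/\rho(w_j)-1|\le2aD$, and consequently:
\[
\big|G_\eta(w_i,w_j)-G_\eta(z,z)-B_\eta(w_j-z)+\lambda_\eta(w_i-z)\big|\le10a\|U_\eta\|D.
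\]
Here $8a\|U_\eta\|D$ comes from replacing the ratio by $1$, and $2a\|U_\eta\|D$ comes from the quadratic term. Similarly, $|H(w_i)-H(z)|\le2aMD$. We take the component along $w_i-z$, using the quadratic form of $B_\eta$ for $j=i$ and its norm for $j<i$:
\[
\dot D_i\le-d\,D_i+M\sum_{j<i}D_j+12aMD.
\]
The function $N=\max_iD_i/\omega_i\ge D$ therefore satisfies:
\[
\dot N\le\Big(-d+\frac d{16}+\frac{12aM}{\omega_1}\Big)N\le-\frac d2N.
\]
Since $N(t_1)\le2a/\omega_1$, and $|y_i-y^*|\le2$ on $[0,t_1]$, the estimate follows.

If $\gamma^{\rm c}\equiv0$, then $v$ is constant, $y^*\equiv v$, and $\theta_0<\pi/2$ is arbitrary. Moreover, \eqref{eq:cascade} holds with $\varepsilon_0=0$, so every box $\prod_i[0,a'\omega_i]$ with $0<a'\le a$ is invariant. This gives stability.
\end{proof}

\begin{remark}[Closest results available in the literature]
For one head with a constant symmetric value matrix, the last statement is \cite[Theorem~5.2]{RST}. Here the heads may be several, time-varying and non-symmetric, as long as they share $v$ as a left and right eigenvector. Under the assumptions of \cite[Theorem~5.3]{RST}, Hypothesis~\ref{hyp:causal} holds if the largest eigenvalue is also bounded away from zero. Theorem~\ref{thm:causal} then gives exact consensus from any cap smaller than a hemisphere, provided the eigenvector moves slowly enough. We do not determine the best $\varepsilon_0$.
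\end{remark}

\section{Examples and sharpness}

All examples in this section have two tokens on the circle and softmax attention with constant query-key matrices. In the first family, $h=1$ and:
\begin{equation}\label{eq:example}
U(t)=\I+d\,v(t)v(t)^\top,\qquad P=\beta\I,\qquad d,\beta>0.
\end{equation}
The value matrix is symmetric and positive definite, with $\delta=d$ and $\gamma=|\dot v|$.

\begin{proposition}\label{prop:sharp}
The following statements hold for \eqref{eq:example}, with either full or auto-regressive attention.
\begin{enumerate}
\item \emph{Threshold.} If $2\varepsilon>d$, there is a $C^1$ curve $v$ with $|\dot v|\le\varepsilon$ such that, for every $\theta_0>0$ and all large $\beta$, consensus fails on a nonempty open subset of $\mathcal B(v(0),\theta_0)^2$.
\item \emph{Cap.} Let $0<\sigma<1$ and let $v$ rotate with constant speed $\sigma d/2$. For every $\theta_0>\theta_+$ and all large $\beta$, consensus fails on a nonempty open subset of $\mathcal B(v(0),\theta_0)^2$.
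\item \emph{Rate.} Let $v$ be as in (2). Suppose that $\max_i|y_i-y^*|$, or $|y_1-y_2|$, is bounded by $C\exp(-at)$ for all solutions starting in $\mathcal B(v(0),\theta_-)^2$, with $C$ and $a$ independent of $\beta$. Then $a\le d\sqrt{1-\sigma^2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v$ rotate clockwise with speed $\omega(t)$, and let $\varphi_i\in\R$ be the counterclockwise angle from $v$ to $y_i$. A token that attends only to itself obeys:
\begin{equation}\label{eq:angle}
\dot\varphi=\omega(t)-\frac d2\sin2\varphi.
\end{equation}
By \eqref{eq:softmax}, each $\varphi_i$ satisfies this equation up to an error of at most:
\[
2(1+d)\exp\big(-\beta(1-\cos(\varphi_1-\varphi_2))\big).
\]
As $\beta\to\infty$, the error tends to zero uniformly on compact sets disjoint from the diagonal $\{\varphi_1-\varphi_2\in2\pi\mathbb Z\}$. This has two consequences.
\begin{enumerate}
\item[(a)] For distinct initial tokens, $(\varphi_1,\varphi_2)$ converges on bounded time intervals to the corresponding pair of solutions of \eqref{eq:angle}. Indeed, that pair avoids the diagonal by uniqueness, and Gr\"onwall's inequality applies.
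\item[(b)] While $\omega$ is constant, a compact rectangle disjoint from the diagonal is forward invariant for large $\beta$ if the field \eqref{eq:angle} points strictly inward on each of its sides. Solutions that remain in it do not reach consensus.
\end{enumerate}

For (1), take $\omega(t)=\varepsilon\min\{1,\max\{0,t_1-t\}\}$ and consider the solution of \eqref{eq:angle} starting at $0$. Its value at time $t_1$ depends continuously on $t_1$. It vanishes for $t_1=0$, and it tends to infinity with $t_1$ because $\varepsilon>d/2$. Choose $t_1$ so that this value is $\pi/2$.

Let $0<\psi<\min\{\theta_0,\pi/2\}$. The flow of \eqref{eq:angle} preserves order and commutes with translation by $\pi$. Hence, at time $t_1$, the solutions starting at $-\psi$ and $\psi$ lie in $(-\pi/2,\pi/2)$ and $(\pi/2,3\pi/2)$, respectively. The pair thus lies in the interior of a rectangle $[-b,b]\times[\pi-b,\pi+b]$ with $0<b<\pi/2$. By (a), for large $\beta$ the same is true of the actual solution, and of all solutions with nearby initial conditions. Since $\omega=0$ after $t_1$, (b) shows that they remain there.

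For (2), the field \eqref{eq:angle} is $\frac d2(\sigma-\sin2\varphi)$. Choose $\theta_1$ with $\theta_+<\theta_1<\min\{\theta_0,\pi/2\}$. The field is positive at $0$ and $\theta_1$, and negative at $\pi/4$ and $5\pi/4$. Since $\theta_1>\pi/4$, (b) applies to $[0,\pi/4]\times[\theta_1,5\pi/4]$. This rectangle contains an open set of configurations in the prescribed cap.

For (3), the trajectory $y^*$ corresponds to the solution of \eqref{eq:angle} starting at $0$. It converges to the equilibrium $\theta_-$, where the field has derivative $-d\sqrt{1-\sigma^2}$. Therefore $t^{-1}\log(\theta_--\varphi(t))\to-d\sqrt{1-\sigma^2}$. Start the two tokens at $0$ and $\theta_-$. By (a), either of the assumed bounds passes to the limit $\beta\to\infty$ at each fixed $t$. This gives $2\sin((\theta_--\varphi(t))/2)\le C\exp(-at)$ for all $t$, and the claim follows.
\end{proof}

Part (2) shows that the ball in \cite[Theorem~5.3]{RST} cannot be replaced by consensus on the whole initial hemisphere, however small the positive speed of the eigenvector. The proposition does not address the boundary cases $2\varepsilon=d$ and $\theta_0=\theta_+$. We also do not claim that the factor $3$ in \eqref{eq:gapdrift} or the factor $\frac16\cos^3\theta_0$ in Theorem~\ref{thm:main} is optimal.

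The trajectory $y^*$ depends only on $\sum_\eta U_\eta$, so one might hope to impose the spectral assumption of \cite[Theorem~5.2]{RST} on that sum alone. The last example shows that this fails, even for commuting symmetric heads.

\begin{proposition}\label{prop:heads}
Consider auto-regressive attention with two heads given by:
\[
U_1=\operatorname{diag}(1,3),\qquad U_2=\operatorname{diag}(1,-3),\qquad P_1=\beta\I,\qquad P_2=-\beta\I.
\]
The sum $U_1+U_2=\operatorname{diag}(2,0)$ has a simple dominant eigenvalue, with eigenvector $v=(1,0)^\top$. Nevertheless, for large $\beta$, consensus fails on a nonempty open set of configurations in the hemisphere $\{v^\top y>0\}$.
\end{proposition}

\begin{proof}
The first token obeys $\dot\varphi_1=-\sin2\varphi_1$. As $\beta\to\infty$, uniformly away from the diagonal, the second token attends to itself in the first head and to the first token in the second head. Its limiting equation is:
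\[
\dot\varphi_2=2\sin\varphi_2\cos\varphi_2-\sin\varphi_2\cos\varphi_1-3\cos\varphi_2\sin\varphi_1.
\]
At $\varphi_1=0$ the right-hand side is $\sin\varphi_2(2\cos\varphi_2-1)$, which is positive at $\pi/6$ and negative at $5\pi/12$. Thus, for small $b>0$ and large $\beta$, the rectangle $[-b,b]\times[\pi/6,5\pi/12]$ is forward invariant. It lies in the hemisphere and is disjoint from the diagonal.
\end{proof}

\end{document}
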